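# Minimax estimation of fire spread rates from noisy change-point imagery

Claude

*Autonomous unpublished manuscript*

## Abstract

A fire is filmed in order to learn how fast it moves through each part of the fuel. The burning front is a change-point boundary, and it develops corners even when the fuel varies smoothly. We determine how accurately the front and the spread rate can be estimated when the fire obeys Huygens' principle. Consider a planar fire with boundedly many unknown ignition points and a spread rate of smoothness $\beta\ge2$. From $n$ randomly placed noisy pixel values, the minimax errors are of order $n^{-(\beta+1)/(\beta+3)}$ for the front and $n^{-\beta/(\beta+3)}$ for the spread rate. The front is thus estimated as well as a boundary with $\beta+1$ derivatives, although it need not have one. We also obtain exact rates for lattice video and for noisy arrival times, allowing wind and higher dimensions. When ignition outside the field of view is arbitrary, the planar rates persist exactly when $\beta\le3$, and we find the minimax exponents beyond this threshold.

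## 1 Introduction

A video of a spreading fire is change-point data in space and time. The intensity at a location $x\in\mathbb R^q$ jumps at the time $T(x)$ when the fire arrives. Without wind, the spread rate is $v=1/|\nabla T|$. Estimating it means differentiating a boundary that is seen only through noise.

Thompson and Braun (2020) name spread rate estimation as the purpose of their anisotropic local constant smoother, which places a pilot estimate inside a range kernel. Their theory concerns the denoised intensity, as does the risk theory for related filters (Arias-Castro et al., 2012). It does not say how well the spread rate can be recovered.

Boundary estimation offers one approach. Under a random design, a jump surface with $\alpha$ derivatives in $\mathbb R^{q+1}$ is estimated at the rate $n^{-\alpha/(\alpha+q)}$ (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). However, $T$ has a corner wherever two fires merge or a front closes behind slow fuel. Away from ignition points it is semiconcave, and this property alone gives only $n^{-2/(q+2)}$.

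A second approach uses the physics. Fire growth models are based on Huygens' principle, under which $T$ solves an eikonal equation (Richards, 1990; Markvorsen, 2016). Recovering the speed from an arrival time map is known in seismology as eikonal tomography (Lin et al., 2009). Eikonal inverse problems have numerical methods (Dunbar and Elliott, 2018; Gahtan et al., 2026) and well-posed Bayesian formulations (Yeo and Hoang, 2021). Tarikere and Zhou (2023) prove stability and statistical consistency for travel times between boundary points, under a simplicity assumption that excludes corners. Ancona et al. (2015) bound the metric entropy of solutions with corners when the equation is fixed and the initial data vary. We know of no minimax rates for an unknown speed in the presence of corners.

In this paper we obtain such rates with no assumption on the corners. We combine a rate for the solution with a stability inequality, a strategy familiar from other inverse problems (Nickl, 2023). Theorem 1 is a sharp stability inequality for the spread rate. Theorem 2 shows that the arrival times generated by $C^\beta$ spread rates have the metric entropy of a $C^{\beta+1}$ ball. Theorem 3, the main result, gives exact minimax rates under three observation schemes. Theorem 4 determines the cost of an arbitrary unknown ignition pattern.

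## 2 Huygens' principle for change-point regression

Let $Q=[0,1]^q$, $q\ge2$, be the field of view, and write $\|\cdot\|_s$ for the $L^s(Q)$ norm. In a short time $dt$, a burning point $x$ ignites the set $x+v(x)\,dt\,\{F\le1\}$. The shape $F$ is known. It is the Euclidean norm in still air, and $\{F\le1\}$ is typically an off-centre ellipse in wind. The travel time from $a$ to $x$ is
$$
d_v(a,x)=\inf_\gamma\int \frac{F(\dot\gamma)}{v(\gamma)},
$$
where the infimum is over paths in $\mathbb R^q$ from $a$ to $x$. A *fire* is a pair $f=(v,A)$, where $A$ is a nonempty compact set of ignition places and times. Its arrival time is
$$
T_f(x)=\min_{(a,t)\in A}\{t+d_v(a,x)\}.\tag{1}
$$

Fix an interval $J$ with integer endpoints that contains all arrival times on $Q$ of the fires considered. The mean intensity $g$ is any measurable function on $Q\times J$ with
$$
g(x,t)\in[-M,-1]\ \text{ if } T_f(x)\le t,\qquad g(x,t)\in[1,M]\ \text{ otherwise}.
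$$
A known grey level therefore separates burnt from unburnt fuel, and both may have arbitrary texture. We consider three observation schemes.

- **Random video.** $Y_i=g(X_i,t_i)+\epsilon_i$ for $i\le n$, with $(X_i,t_i)$ uniform on $Q\times J$.
- **Lattice video.** The same model is observed at all points of $(Q\times J)\cap N^{-1}\mathbb Z^{q+1}$, so $n\asymp N^{q+1}$.
- **Arrival times.** $Y_i=T_f(X_i)+\epsilon_i$ for $i\le n$, with $X_i$ uniform on $Q$.

A *$\delta$-net* of a class of fires is a finite subclass $\mathcal N_\delta$ that approximates every arrival time in the class within $\delta$, uniformly on $Q$. Our estimator is
$$
\widehat f=(\widehat v,\widehat A)\in\arg\min_{f\in\mathcal N_\delta}\sum_{i=1}^n Z_i(f),\qquad \widehat T=T_{\widehat f}.\tag{2}
$$
Here $Z_i(f)=Y_i\mathbf 1\{T_f(X_i)\le t_i\}$ for video, and $Z_i(f)=(Y_i-T_f(X_i))^2$ for arrival times.

## 3 Rate of convergence of the spread rate estimator

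We make the following assumptions.

- **H1.** $F$ is positively homogeneous of degree one. Off the origin, $F$ is positive and $C^\infty$, and $F^2$ has a positive definite Hessian.
- **H2.** $v\ge1/M$ and $\|v\|_{C^\beta(\mathbb R^q)}\le M$, where $\beta\ge2$. For integer $\beta$, this means that the derivatives of order $\beta-1$ are Lipschitz.
- **H3.** $A=A_{\rm in}\cup A_{\rm out}\subset[-M,M]^{q+1}$. The set $A_{\rm in}$ has at most $m$ points, where $m\ge1$ is fixed. The set $A_{\rm out}$ is compact, and its places lie outside $(-1,2)^q$.
- **H4.** The observations are independent. Given its design point, $\epsilon_i$ has mean zero and satisfies $Ee^{\lambda\epsilon_i}\le e^{M^2\lambda^2/2}$ for all real $\lambda$.

Let $\mathcal G$ be the class of all fires satisfying H2 and H3. Let $\mathcal S\subset\mathcal G$ be the *spot ignitions*, those with $A_{\rm out}$ empty. We take $M$ larger than a constant depending on $q,\beta,F$. The positive constants $c,C$ depend only on $q,\beta,F,M,m,J$, unless stated otherwise.

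### 3.1 Rays

Put $V=1/(2v^2)$. Then $V\ge c$ and $\|V\|_{C^\beta}\le C$, and $|V-V'|\asymp|v-v'|$ for any two spread rates. Fix a $C^\infty$ function $L$ such that
$$
cI\le\nabla^2L\le CI,\qquad L\ge F^2/2,\qquad L=F^2/2\ \text{ where }F\ge 1/(2M).
$$
One choice is $L=\{L_1+L_2+\mu(L_1-L_2)\}/2$. Here $L_1=F^2/2$, $L_2(u)=c_0(1+|u|^2)$ with $c_0$ small, and $\mu$ is smooth and convex with $\mu(t)=|t|$ for $|t|\ge c_0/2$. Let $H$ be the Legendre transform of $L$.

The *action* of a path of duration $\tau$ is
$$
S_V(\gamma)=\int_0^\tau\{L(\dot\gamma)+V(\gamma)\}.
$$
The path parameter is not physical time. We have $L+V\ge F/v$, with equality when $F(\dot\gamma)=1/v(\gamma)$. Hence $d_v$ is the least action over all paths and durations. It is attained by a shortest path parametrized in this way, which we call a *ray*. Rays have speed between $c$ and $C$, and a ray from $a$ to $x$ has $\tau\asymp d_v(a,x)\asymp|x-a|$. In particular, arrival times are uniformly Lipschitz.

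A *ray of $f$* is a ray that attains the minimum in (1) at its endpoint. The increase of $T_f$ along any path is at most the action. Equality holds on every piece of a ray of $f$.

A path that minimizes the action for fixed endpoints and duration solves
$$
\dot\gamma=\nabla H(p),\qquad \dot p=\nabla V(\gamma),\qquad\text{where } p=\nabla L(\dot\gamma).\tag{3}
$$
We call $(\gamma,p)$ its *state*. The vector field in (3) is globally Lipschitz. For a solution of (3) and any perturbation $\zeta$, Taylor's theorem and integration by parts give
$$
\Big|S_V(\gamma+\zeta)-S_V(\gamma)-[p\cdot\zeta]_0^\tau\Big|\le C\int_0^\tau(|\dot\zeta|^2+|\zeta|^2).\tag{4}
$$

The next lemma is a form of semiconcavity and of Mather's graph property (Mather, 1991; Cannarsa and Sinestrari, 2004).

**Lemma 1.** *Let $T=T_f$ and $0<r\le1$. If $(y,p)$ is a state on a ray of $f$, at least $r$ after its start, then for all $z$,*
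$$
T(y+z)\le T(y)+p\cdot z+C|z|^2/r.
$$
*If $(y,p)$ and $(y',p')$ are two such states, each also at least $r$ before the end of its ray, then $|p-p'|\le C|y-y'|/r$.*

*Proof.* Apply (4) to the piece of duration $r$ before $y$, with $\zeta$ growing linearly from $0$ to $z$. This gives the first inequality.

Now apply (4) to the piece of duration $r$ after $y$, with $\zeta$ falling linearly from $z$ to $0$. This gives $T(y+z)\ge T(y)+p\cdot z-C|z|^2/r$. Put $K=C/r$. Bounding $T(y'+z)-T(y')$ below by the expansion at $y'$, and above by the two expansions at $y$, yields
$$
(p'-p)\cdot z\le3K(|z|^2+|y-y'|^2).
$$
Take $z=(p'-p)/(6K)$. ∎

### 3.2 Stability of the spread rate

**Theorem 1.** *For $f,f'\in\mathcal G$ and $1\le s\le\infty$,*
$$
\|v-v'\|_s\le C\,\|T_f-T_{f'}\|_s^{\beta/(\beta+1)}.
$$

*Proof.* Write $\Delta=T_f-T_{f'}$ and $W=V-V'$. Let $B\subset Q$ be an open ball of radius $\rho$ that contains no ignition place of either fire. We first show that
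$$
\inf_B|W|\le\frac{C}{\rho|B|}\int_B|\Delta|.\tag{5}
$$
Suppose that $\eta=\inf_B|W|>0$. By continuity and symmetry, we may assume $W\ge\eta$ on $B$.

For each $x$ in the concentric ball $\frac12B$, choose a ray of $f$ ending at $x$. If $r=c\rho$ with $c$ small, this ray has duration at least $2r$, and its last piece of duration $2r$ lies in $B$. Let $y(x)$ be its position $r$ before the end. Along the piece from $y(x)$ to $x$, $T_f$ increases by $S_V$ and $T_{f'}$ increases by at most $S_{V'}$. Therefore
$$
\Delta(x)-\Delta(y(x))\ge\eta r.\tag{6}
$$

By Lemma 1 and Gronwall's inequality, the states on the final pieces for $x$ and $x'$ differ by at most $C|y(x)-y(x')|/r$. Integrating the velocity over the duration $r$ gives $|x-x'|\le C|y(x)-y(x')|$. Thus $x\mapsto y(x)$ has a $C$-Lipschitz inverse on its range.

Let $E=\{x\in B:|\Delta(x)|\ge\eta r/2\}$. By (6), $\frac12B\subset E\cup y^{-1}(E)$, and $y^{-1}(E)$ has outer measure at most $C|E|$. Hence $|E|\ge c|B|$, which proves (5).

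Next tile $Q$ by cubes $K$ of side $h$. On $K$, the function $W$ is within $Ch^\beta$ of a polynomial $P$ of degree less than $\beta$, and $|\nabla P|\le Ch^{-1}\sup_K|P|$. So $|P|\ge\frac12\sup_K|P|$ on a subcube of side $ch$. At most $2m$ ignition places lie in $Q$, so this subcube contains a ball of radius comparable to $h$ that avoids them. Applying (5) to that ball gives
$$
\sup_K|W|\le Ch^\beta+\frac{C}{h|K|}\int_K|\Delta|.
$$
By Jensen's inequality, $\|W\|_s\le Ch^\beta+Ch^{-1}\|\Delta\|_s$. Choose $h\asymp\|\Delta\|_s^{1/(\beta+1)}$, or let $h\to0$ if $\Delta=0$. ∎

### 3.3 The number of distinguishable fires

Although $T_f$ is not smooth, the least action over a short duration is. We will record this action at every dyadic duration, and only near the paths that the fire uses. Define
$$
\Phi_\ell(y,u)=\ell^{-1}\min\{S_V(\gamma):\ \gamma:[0,\ell]\to\mathbb R^q,\ \gamma(0)=y,\ \gamma(\ell)=y+\ell u\}.
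$$

**Lemma 2.** *For each $R$ there are $\ell_0\in(0,1]$ and $C_R$, uniform over H2, such that $\|\Phi_\ell\|_{C^\beta([-R,R]^{2q})}\le C_R$ for $0<\ell\le\ell_0$.*

*Proof.* Let $(\gamma_r,p_r)$ solve (3) from the state $(y,p)$. The vector field is $C^{\beta-1}$ with $\beta-1\ge1$. So the flow has bounded $C^{\beta-1}$ norm in $(y,p)$ on bounded sets, uniformly for $r\le1$.

A minimizer in the definition of $\Phi_\ell$ exists by convexity and coercivity of $L$, and it solves (3). Its initial momentum satisfies
$$
u=\int_0^1\nabla H(p_{\ell r})\,dr=:\nabla H(p)+e_\ell(y,p).
$$
Since $p_r-p=\int_0^r\nabla V(\gamma)$, we have $|e_\ell|\le C\ell$ everywhere, and $e_\ell$ has $C^{\beta-1}$ norm $O(\ell)$ on bounded sets. Thus $p$ lies in a fixed ball and is a fixed point of $p\mapsto\nabla L(u-e_\ell(y,p))$. For small $\ell$ this map is a contraction of that ball. Hence $p=p(y,u)$ is unique and uniformly Lipschitz. For $\beta>2$, implicit differentiation bounds its $C^{\beta-1}$ norm as well.

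Apply (4) with $\zeta(r)=z_1+rz_2$ and divide by $\ell$. With $z=(z_1,z_2)$ we obtain
$$
\Phi_\ell((y,u)+z)\le\Phi_\ell(y,u)+G(y,u)\cdot z+C|z|^2,\qquad G=\Big(\int_0^1\nabla V(\gamma_{\ell r})\,dr,\ p_\ell\Big).
$$
Exchanging the two points and using the continuity of $G$ shows that $\nabla\Phi_\ell=G$. The function $G$ has bounded $C^{\beta-1}$ norm, and a straight path shows that $\Phi_\ell$ is bounded. ∎

The next lemma adapts the coding argument of Kolmogorov and Tikhomirov (1959) to a set that is itself unknown.

**Lemma 3.** *Fix positive integers $D,R,k$ and a bound on the $C^\beta([-R,R]^D)$ norm. Consider pairs $(\Sigma,\Phi)$, where $\Phi$ obeys this bound and $\Sigma\subset[-R,R)^D$ meets at most $K\rho^{-k}$ dyadic cubes of each side $\rho\le1$, with $K\ge1$. For $0<w\le1$, the pairs can be divided into at most $\exp(CKw^{-k})$ groups so that any two pairs in a group satisfy $|\Phi-\Phi'|\le Cw^\beta$ on $\Sigma$. The constant does not depend on $K$ or $w$.*

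*Proof.* Record each dyadic cube of side $\rho\in(w/2,1]$ that meets $\Sigma$. At its centre, record every derivative $\partial^\alpha\Phi$ with $|\alpha|<\beta$, rounded to a multiple of $\rho^{\beta-|\alpha|}$. At most $CKw^{-k}$ cubes are recorded.

The records at side $1$ have boundedly many possibilities. Given the record of a cube, Taylor's theorem determines $\partial^\alpha\Phi$ at the centre of each child within $C\rho^{\beta-|\alpha|}$. So the list of recorded children and their records also have boundedly many possibilities. This bounds the number of complete records. For two pairs with the same record, Taylor's theorem on the smallest cubes gives the stated approximation. ∎

**Theorem 2.** *Suppose that $\beta>q-1$ and $0<\delta\le1$. The class $\mathcal S$ has a $\delta$-net with*
$$
\log|\mathcal N_\delta|\le C\delta^{-q/(\beta+1)}.
$$
*The class $\mathcal G$ has a $\delta$-net with $\log|\mathcal N_\delta|\le C\delta^{-q/(\beta+1)}+C\delta^{-(q-1)/2}$.*

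*Proof.* Put $h=\delta^{1/(\beta+1)}$. It suffices to take $\delta$ small and to divide the fires into the stated number of groups, so that arrival times within a group differ by at most $C\delta$ on $Q$.

*Initial states.* Let $Q'=[-\frac12,\frac32]^q$. When $A_{\rm out}$ is nonempty, let $T^{\rm out}$ be the arrival time of $(v,A_{\rm out})$. Let $\Lambda_f$ consist of

- the states $(a,\nabla L(u))$, where $a$ is a place in $A_{\rm in}$ and $F(u)=1/v(a)$;
- the states at which rays of $(v,A_{\rm out})$ that end in $Q$ meet $\partial Q'$.

The first family is a union of at most $m$ Lipschitz images of a sphere. By Lemma 1 with $r=c$, the second is a Lipschitz graph over part of $\partial Q'$. Hence $\Lambda_f$ is uniformly bounded and is covered by $C\rho^{-(q-1)}$ balls of any radius $\rho\le1$.

For every $x\in Q$ there is a ray $\gamma$ to $x$, with duration $\tau\le\tau_0=C$ and initial state $(y,p)\in\Lambda_f$, such that
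$$
T_f(x)=t+S_V(\gamma).\tag{7}
$$
Here either $(y,t)\in A_{\rm in}$, or $y\in\partial Q'$ and $t=T^{\rm out}(y)$.

*Grouping the ignitions.* Round $A_{\rm in}$ to a grid of mesh $\delta$. This contributes $C\log(1/\delta)$ to the logarithm of the number of groups.

For $\mathcal G$, also record whether $A_{\rm out}$ is empty and, if it is not, record $T^{\rm out}$ on $\partial Q'$ within $\delta$. By Lemma 1, $T^{\rm out}-C|x|^2$ is concave on $Q'$. Uniformly bounded, uniformly Lipschitz concave functions on a $k$-dimensional cube have sup-norm entropy $O(\delta^{-k/2})$ (Bronshtein, 1976). Applied to the faces of $Q'$, this contributes $C\delta^{-(q-1)/2}$.

*Grouping the spread rates.* For $\ell\le1$, let
$$
\Sigma_\ell=\Big\{\Big(\gamma_{i\ell},\frac{\gamma_{(i+1)\ell}-\gamma_{i\ell}}{\ell}\Big):\ (\gamma_0,p_0)\in\Lambda_f,\ i=0,1,\dots,\lfloor\tau_0/\ell\rfloor\Big\},
$$
where $\gamma$ follows (3). Choose an integer $R$, independent of $f$ and $\ell$, so that these sets and paths have all coordinates in $(-R,R)$. Take $\ell_0$ from Lemma 2.

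The second component in $\Sigma_\ell$ is an average of $\nabla H(p_r)$. So for each $i$ the displayed point is a $C$-Lipschitz function of the initial state. Thus $\Sigma_\ell$ meets at most $C\ell^{-1}\rho^{-(q-1)}$ dyadic cubes of side $\rho$.

Choose $\theta$ with $1/\beta<\theta<1/(q-1)$. For $\ell=h,2h,4h,\dots$ up to $\ell_0$, put $w_\ell=h(h/\ell)^\theta$. Then
$$
\sum_\ell\ell^{-1}w_\ell^{-(q-1)}=h^{-q}\sum_\ell(h/\ell)^{1-\theta(q-1)}\le Ch^{-q},\tag{8}
$$
$$
\sum_\ell\ell\,w_\ell^\beta=h^{\beta+1}\sum_\ell(h/\ell)^{\theta\beta-1}\le C\delta.\tag{9}
$$
Apply Lemma 3 to each $(\Sigma_\ell,\Phi_\ell)$ with $w=w_\ell$, and to $([-R,R)^q,V)$ with $w=h$. Take the common refinement of all the groupings. By (8), it has the required number of groups.

*Comparison within a group.* Let $f$ and $f'$ share a group, and take $\gamma$ as in (7). Cut $[0,\tau]$ from left to right, always using the largest available duration $\ell$ that fits. Each duration is used at most $C$ times. Each piece of duration $\ell$ starts at a multiple of $\ell$, and the remainder is shorter than $h$.

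A piece of duration $\ell$ has action $\ell\Phi_\ell(z)$ for some $z\in\Sigma_\ell$. Replace it by a minimizer for $V'$ with the same endpoints and duration. The new action, computed with $V'$, differs by at most $C\ell w_\ell^\beta$. Keep the remainder, whose action changes by at most $Ch\cdot h^\beta$. By (9),
$$
d_{v'}(y,x)\le S_V(\gamma)+C\delta.
$$
The grouping of the ignitions gives $T_{f'}(y)\le t+C\delta$. Hence $T_{f'}(x)\le T_f(x)+C\delta$, and the reverse inequality follows by symmetry. ∎

### 3.4 Minimax rates for spot ignition

For a class $\mathcal F$ of fires, define
$$
\mathcal R_n^T(\mathcal F)=\inf_{\widetilde T}\sup E\|\widetilde T-T_f\|_1,\qquad
\mathcal R_n^v(\mathcal F)=\inf_{\widetilde v}\sup E\|\widetilde v-v\|_1.
$$
The infima are over all estimators. The suprema are over $f\in\mathcal F$ and all admissible intensities and error laws.

**Theorem 3.** *Assume H1–H4 and $\beta>q-1$. As $n\to\infty$,*
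$$
\mathcal R_n^T(\mathcal S)\asymp h_n^{\beta+1},\qquad\mathcal R_n^v(\mathcal S)\asymp h_n^\beta,
$$
*where*
$$
h_n=\begin{cases}n^{-1/(\beta+q+1)}&\text{for random video},\\ n^{-1/((\beta+1)(q+1))}&\text{for lattice video},\\ n^{-1/(2\beta+q+2)}&\text{for arrival times}.\end{cases}
$$
*The estimator (2) with $\delta=h_n^{\beta+1}$ attains both rates. For arrival times, the same rates hold in $L^2$.*

*Proof. Upper bounds.* Let $f$ be the true fire and $f'$ a candidate. For video, let $D_i$ be the indicator that they disagree on whether $(X_i,t_i)$ is burnt. For arrival times, let $D_i=(T_{f'}-T_f)^2(X_i)$. Then $0\le D_i\le C$, and
$$
Z_i(f')-Z_i(f)=\mu_i+c_i\epsilon_i,\qquad D_i\le\mu_i\le MD_i,\qquad c_i^2\le4D_i,
$$
where $\mu_i$ and $c_i$ are functions of the design point. With $\lambda=1/(4M^2)$, H4 gives
$$
Ee^{-\lambda\{Z_i(f')-Z_i(f)\}}\le Ee^{-\lambda D_i/2}\le e^{-cED_i}.
$$
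Put $D(f')=\sum_iED_i$. Independence and summation over the net give
$$
E\exp\Big[cD(\widehat f)-\lambda\sum_i\{Z_i(\widehat f)-Z_i(f)\}\Big]\le|\mathcal N_\delta|.
$$
Let $f^*\in\mathcal N_\delta$ approximate $T_f$ within $\delta$. Jensen's inequality and (2) yield
$$
E\,D(\widehat f)\le C\log|\mathcal N_\delta|+C\,D(f^*).\tag{10}
$$
In the three schemes, $D(f')$ equals, respectively,
$$
n\|T_{f'}-T_f\|_1/|J|,\qquad N^{q+1}\|T_{f'}-T_f\|_1+O(N^q),\qquad n\|T_{f'}-T_f\|_2^2.
$$
The second expression uses the Lipschitz bound on arrival times. Theorem 2 gives $\log|\mathcal N_\delta|\le Ch_n^{-q}$, so (10) bounds the risk of $\widehat T$ by $Ch_n^{\beta+1}$. Theorem 1 and Jensen's inequality then bound the risk of $\widehat v$ by $Ch_n^\beta$.

*Lower bounds.* We use Assouad's lemma in the following form (see Tsybakov, 2009, Chapter 2). Index the laws by $\omega\in\{0,1\}^I$. Suppose that on the $j$th of $I$ disjoint sets the target depends only on $\omega_j$, and its two versions differ there by at least $b$ in $L^1$. If laws differing in one coordinate are within $1/2$ in total variation, the minimax $L^1$ risk is at least $Ib/4$. The laws may be mixtures over nuisance parameters.

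Let $F^*(p)=\max_{F(u)\le1}p\cdot u$, which is smooth off the origin, and let $a=(-1,0,\dots,0)$. Near the centre of $Q$, use a smooth cutoff to replace $F(x-a)$ by an affine function close to its tangent plane. This gives a function $B_0$ that equals $F(x-a)$ off $Q$, has nonzero gradient off $a$, and has a constant rational gradient $p_0$ on a cube $Q_*\subset Q$.

Place $I\asymp h^{-q}$ disjoint cubes $Q_j=x_j+(0,h)^q$ in $Q_*$. Fix a nonzero $\psi\in C_c^\infty((0,1)^q)$ with $0\le\psi\le1$. For a small constant $\kappa$, set
$$
B_\omega=B_0+\kappa h^{\beta+1}\sum_j\omega_j\psi\Big(\frac{x-x_j}{h}\Big),\qquad v_\omega=\frac1{F^*(\nabla B_\omega)}.\tag{11}
$$
Then $v_\omega=1$ off $Q$ and $\|v_\omega-v_0\|_{C^\beta}\le C\kappa$, so H2 holds. The directional derivative $\nabla F^*(p_0)\cdot\nabla\psi$ is not identically zero. Therefore
$$
\int_{Q_j}|v_\omega-v_0|\ge c\kappa h^{\beta+q}\quad\text{when }\omega_j=1.\tag{12}
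$$

We check that $d_{v_\omega}(a,\cdot)=B_\omega$. Along any path, $\nabla B_\omega\cdot\dot\gamma\le F(\dot\gamma)/v_\omega$. Equality holds on the integral curves of $\nabla F^*(\nabla B_\omega)$. Followed backwards, such a curve decreases $B_\omega$ at a rate bounded away from zero. Since $B_\omega$ is bounded below, the curve must reach $a$.

Ignite $a$ at a time $t_0\in[0,1]$, and take $h=h_n$, $g=\pm1$ and standard normal errors. The Kullback–Leibler divergence between neighbouring hypotheses is at most $C\kappa nh^{\beta+q+1}=C\kappa$ for random video. For arrival times it is at most $C\kappa^2nh^{2\beta+q+2}=C\kappa^2$.

For lattice video, let $k$ be a common denominator of the entries of $p_0$. Choose $t_0$ so that $t_0+B_0$ takes values in $(kN)^{-1}(\mathbb Z+\frac12)$ at the pixels in $Q_*$. For small $\kappa$ we have $\kappa h^{\beta+1}<1/(2kN)$. No observed label then depends on $\omega$, and all the laws coincide.

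Pinsker's inequality, Assouad's lemma, (11) and (12) give both lower bounds in all three schemes. ∎

The family (11) also shows that the exponents in Theorem 1, and in Theorem 2 for $\mathcal S$, cannot be improved.

### 3.5 Minimax rates for arbitrary ignition

A fire that enters from outside the field of view may carry many small wrinkles. We will show that these can hide a displacement of the front. The tool is moment matching, proved by duality in the manner of Lepski et al. (1999). The logarithmic factorization in the proof is the classical bound for triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 4.** *For every integer $\nu\ge1$ and every $0<\eta\le1$, there is an integer $K$ with the following property. Let*
$$
\mathcal Z=\{(i_0,i_1)\in\{0,\dots,K\}^2:|i_0-i_1|\le1\},
$$
*and let $\xi$ be uniform on $\{1,\dots,K\}$. For $\omega\in\{0,1\}$, define $\chi^\omega_\xi\in\mathbb R^{\mathcal Z}$ by $\chi_\xi^\omega(i_0,i_1)=\mathbf 1\{\xi>i_\omega\}$. There are random vectors $\phi^0,\phi^1\in[-\eta,\eta]^{\mathcal Z}$, independent of $\xi$, such that $\chi^0_\xi+\phi^0$ and $\chi^1_\xi+\phi^1$ have the same mixed moments up to order $\nu$.*

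*Proof.* In this proof, constants depend only on $\nu$ and $\eta$, and $\sup$ is taken over $[-\eta,\eta]^{\mathcal Z}$. Write a polynomial of degree at most $\nu$ as $P(y)=\sum_lP_l(y,\dots,y)$, with $P_l$ symmetric and $l$-linear. Let $\|P\|$ be the sum over $l$ of the maximum of $|P_l|$ on arguments in $[-1,1]^{\mathcal Z}$. Restriction to lines through the origin, followed by polarization, gives $\|P\|\le C\sup|P|$.

Define $\Pi_\omega P(y)=EP(\chi_\xi^\omega+y)$. The operator $\Pi_0$ has norm at most $2^\nu$, and $I-\Pi_0$ lowers the degree. So $\Pi_0^{-1}=\sum_{l=0}^{\nu}(I-\Pi_0)^l$ has norm at most $C$, and
$$
\|P\|\le C\sup|\Pi_0P|.\tag{13}
$$

Write the integers $0,\dots,K$ with $b=\lceil\log_2(K+1)\rceil$ binary digits. Choose a digit position uniformly at random, and attach independent random signs to the possible strings of higher digits. Let $\alpha(i)$ be the sign attached to $i$ if its chosen digit is $1$, and zero otherwise. Define $\alpha'(i)$ likewise for the digit $0$. Then
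$$
\mathbf 1\{j>i\}=b\,E[\alpha(j)\alpha'(i)].\tag{14}
$$

The vectors $e_j=\chi^1_j-\chi^0_j$ have disjoint supports and entries in $[-1,1]$. By multilinearity, $P(\chi_j^1+y)-P(\chi_j^0+y)$ is a sum of boundedly many terms $P_l(e_j,y_2,\dots,y_l)$, where each $y_k$ is $\chi^0_j$, $\chi^1_j$ or $y$. Substitute an independent copy of (14) for each $\chi$ and sum over $j$. All dependence on $j$ moves into the first argument, which becomes $\sum_jc_je_j$ with $|c_j|\le1$. This vector lies in $[-1,1]^{\mathcal Z}$. Hence
$$
\sup|\Pi_1P-\Pi_0P|\le Cb^\nu K^{-1}\|P\|.\tag{15}
$$

The moment vectors attainable for $\omega=0$ and for $\omega=1$ form two compact convex sets. If they were disjoint, a separating hyperplane would give a polynomial $P$ with $\Pi_0P<0<\Pi_1P$ on $[-\eta,\eta]^{\mathcal Z}$. Then $|\Pi_0P|\le|\Pi_1P-\Pi_0P|$ there. For large $K$, (13) and (15) force $P=0$, a contradiction. ∎

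**Theorem 4.** *Assume H1–H4 and $\beta>q-1$, and consider random video. Put*
$$
\delta_n=\max\{n^{-(\beta+1)/(\beta+q+1)},\ n^{-2/(q+1)}\}.
$$
*Then $\mathcal R_n^T(\mathcal G)\asymp\delta_n$. For every $a>0$ and all large $n$,*
$$
n^{-a}\,\delta_n^{\beta/(\beta+1)}\le\mathcal R_n^v(\mathcal G)\le C\delta_n^{\beta/(\beta+1)}.
$$
*If $\beta\le(q+1)/(q-1)$, the factor $n^{-a}$ can be replaced by a constant. The estimator (2) with $\delta=\delta_n$ attains the upper bounds.*

*Proof.* The upper bounds follow from (10) and Theorems 1 and 2. The first term of $\delta_n$ is the larger exactly when $\beta\le(q+1)/(q-1)$. The lower bounds for that term follow from Theorem 3, because $\mathcal S\subset\mathcal G$. It remains to treat the second term.

*A wrinkled front.* Write $x=(x_1,x')$. Let $u_0$ be the positive multiple of $(1,0,\dots,0)$ with $F(u_0)=1$, and put $p_0=\nabla L(u_0)$. For small $w$, define $h$ by $h^{\beta+1}=w^2$. Use (11) with $B_0(x)=p_0\cdot x$ and $Q_*=Q$. Now $\omega=0$ denotes no bumps and $\omega=1$ denotes all bumps. Since $H=(F^*)^2/2$ near $p_0$, we have $V_\omega=H(\nabla B_\omega)$. Put $\rho_\omega=\sup|\nabla B_\omega-p_0|$. Then
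$$
\rho_0=0,\qquad\rho_1\le C\kappa w,\qquad|B_1-B_0|\le\kappa w^2.
$$

For $k\in\mathbb Z^{q-1}$ with $wk\in[0,1]^{q-1}$, ignite $a_k=(-1,wk)$ at time $p_0\cdot a_k+s_k$, with a delay $s_k\in[0,w^2]$. The arrival time is $\min_k(U_k^\omega+s_k)$, where
$$
U_k^\omega=B_\omega+E_k^\omega,\qquad E_k^\omega(x)=\min_{\gamma:\,a_k\to x}\int\Gamma(\dot\gamma,\nabla B_\omega(\gamma)),
$$
and
$$
\Gamma(u,p)=L(u)+H(p)-p\cdot u\asymp|u-\nabla H(p)|^2.
$$
For $x\in Q$, a straight path whose first velocity component is that of $u_0$ gives
$$
E_k^\omega(x)\le C(|x'-wk|^2+\rho_\omega^2).\tag{16}
$$
A minimizing ray has bounded duration, so by the Cauchy–Schwarz inequality it satisfies
$$
|x'-wk|\le\int|\dot\gamma-u_0|\le C\big(E_k^\omega(x)^{1/2}+\rho_\omega\big).\tag{17}
$$
Comparison with the nearest source shows that source $k$ can arrive first only in its *tube* $\{x\in Q:|x'-wk|\le C_1w\}$. The constant $C_1$ is uniform in the delays and in small $\kappa$.

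In this tube, the minimizing rays for both values of $\omega$ have $\int|\dot\gamma-u_0|\le Cw$. Since $\nabla_p\Gamma=\nabla H(p)-u$, changing $\omega$ changes the integrand by at most $C\rho_1(|\dot\gamma-u_0|+\rho_1)$. Using each ray as a competitor for the other value of $\omega$ gives
$$
|U_k^1-U_k^0|\le C\kappa w^2\quad\text{in the tube of }k.\tag{18}
$$

*Lower bound for the front.* Take $\omega=0$, $w=n^{-1/(q+1)}$, delays $s_k\in\{0,\kappa w^2\}$, $g=\pm1$ and standard normal errors. By (16) and (17), $E_k^0\asymp|x'-wk|^2$. So for small $\kappa$, source $k$ arrives first on $\{|x'-wk|\le cw\}$ whatever the delays.

Changing $s_k$ moves the arrival time by exactly $\kappa w^2$ on this set. It moves it by at most that much in the tube, and not at all elsewhere in $Q$. The divergence is therefore at most $C\kappa nw^{q+1}=C\kappa$. Assouad's lemma gives $\mathcal R_n^T(\mathcal G)\ge cw^2$.

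*Lower bound for the spread rate.* Take $w=n^{-1/(q+1)-a/2}$. Constants may now depend on $a$. Make the following choices in order:

1. Choose $\nu$ so that $w^{-(q-1)}(nw^{q+1})^{\nu+1}\to0$.
2. Choose $\eta$ so that $(1+\eta)^{C_2}\le5/4$, where $C_2$ bounds the number of tubes through a point.
3. Take $K$ from Lemma 4.
4. Choose $\kappa$ so that the bound in (18) is at most $w^2/K$.

Under hypothesis $\omega$, draw independent copies $(\xi_k,\phi_k^\omega)$ of the variables in Lemma 4, and set $s_k=\xi_kw^2/K$.

For $x$ in the tube of $k$ and $t\in J$, let $i_\omega$ be $\lfloor K(t-U_k^\omega(x))/w^2\rfloor$, truncated to $[0,K]$. Then $z=(i_0,i_1)\in\mathcal Z$, and $\chi^\omega_{\xi_k}(z)$ indicates that source $k$ has not reached $x$ by time $t$. Call $(x,t)$ *active* for $k$ if $z$ is neither $(0,0)$ nor $(K,K)$. The active set has volume at most $Cw^{q+1}$. Define
$$
G_k(x,t)=\chi^\omega_{\xi_k}(z)+\phi_k^\omega(z)\mathbf 1\{(x,t)\text{ is active for }k\}
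$$
in the tube, and $G_k=1$ outside it. Off the active set, $G_k$ is nonrandom and does not depend on $\omega$.

Set $g=4\prod_kG_k-2$. By the choice of $\eta$, the product is within $1/4$ of the indicator of being unburnt. So $g\in[1,3]$ on unburnt fuel and $g\in[-3,-1]$ on burnt fuel. Let $Y_i\in\{-3,3\}$ have mean $g(X_i,t_i)$. For every value of the hidden variables, this model is admissible.

Given the design, the probability of a response vector $y$ is
$$
E\prod_i\frac{1+y_i\,g(X_i,t_i)/9}{2}.
$$
This is a fixed linear combination of the quantities $\prod_kE\prod_{i\in I}G_k(X_i,t_i)$, over $I\subset\{1,\dots,n\}$. By Lemma 4, these do not depend on $\omega$ if each $k$ has at most $\nu$ active design points. That event fails with probability at most $Cw^{-(q-1)}(nw^{q+1})^{\nu+1}\to0$.

The total variation distance between the two mixtures therefore tends to zero. Assouad's lemma with a single coordinate, together with (12), gives
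$$
\mathcal R_n^v(\mathcal G)\ge ch^\beta=c\,\big(n^{-2/(q+1)-a}\big)^{\beta/(\beta+1)}.
$$
Since $\beta/(\beta+1)<1$, this implies the stated bound for large $n$. ∎

## 4 Discussion and conclusions

For planar fires the results cover every $\beta\ge2$. The minimax errors are as follows.

| Observations | Ignition | Front | Spread rate |
|---|---|---|---|
| Random video | spot, or arbitrary with $\beta\le3$ | $n^{-(\beta+1)/(\beta+3)}$ | $n^{-\beta/(\beta+3)}$ |
| Random video | arbitrary, $\beta>3$ | $n^{-2/3}$ | $n^{-2\beta/(3\beta+3)+o(1)}$ |
| Lattice video | spot | $n^{-1/3}$ | $n^{-\beta/(3\beta+3)}$ |
| Arrival times | spot | $n^{-(\beta+1)/(2\beta+4)}$ | $n^{-\beta/(2\beta+4)}$ |

The lower bounds in Theorem 3 use smooth fronts from one known source. Corners, merging fires and unknown spot ignitions therefore cost only a constant factor. For $\beta=3$, Huygens' principle improves the front error from the generic $n^{-1/2}$ to $n^{-2/3}$. When $g=\pm1$, the same gain applies to denoising, since the fitted video has integrated squared error $4\|\widehat T-T_f\|_1$. The design also matters: random sampling in space and time gains a power of $n$ over a cubic lattice.

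The estimator (2) searches an exponentially large set and requires $\beta$, $M$, $m$ and $F$. We have not shown that a polynomial-time method attains its rates. The last lower bound in Theorem 4 uses unknown texture and binary responses, so a faster spread rate estimate may be possible for $\beta>3$ under known flat intensities and normal errors. All the other lower bounds already hold in that simpler model. Spread rates that vary in time, or have smoothness below two, are not covered.
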